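# Graphical House Allocation in $2^n$ Time on All Graphs and, via Fast Constraint Satisfaction, in Subexponential Time on Sparse Instances

Claude

*Autonomous unpublished manuscript*

**Abstract.** In graphical house allocation, $n$ agents form a graph $(\mathcal A,E)$, and each receives one of $m$ houses. Agent $a$ is envious if it holds no house from its preferred set $P_a$ while a neighbour does. Dhar, Hota, Dey and Kolay minimize the number of envious agents, and then maximize the number of agents holding a preferred house, in time $2^{n+2|E|}(n+m)^{O(1)}$. We improve this bound in two ways.

First, a self-contained algorithm solves both problems on every graph in time $2^p(n+m)^{O(1)}$, where $p\le n$ agents prefer more than one house. Second, for every fixed $\delta>0$ we obtain time $O(2^{\delta(n+W)})+(n+m)^{O(1)}$, where $W=\sum_a\min\{\deg(a),|P_a|\}\le 2|E|$. This is subexponential in $n$ for graphs of bounded average degree, and for arbitrary graphs with preferred sets of bounded size. The second algorithm uses as a black box the constraint satisfaction algorithm from a recent preprint refuting the Exponential Time Hypothesis. Using only subexponential 3-SAT, we also solve the classical problem on complete graphs in subexponential time.

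On the negative side, deciding whether envy can be avoided is NP-complete on trees. Moreover, a base below 2 on all graphs would beat exhaustive search for constraint systems with $N$ variables, arity at most $\gamma\log N$ and total width at most $\gamma N\log N$, for some $\gamma>0$.

## 1 Introduction

People who are assigned rooms or offices tend to compare their share with those of the people they know. Graphical house allocation models this by placing the agents on a graph and allowing envy only along its edges. Dhar, Hota, Dey and Kolay [8] study the version in which every agent approves some of the houses. Their first objective is to minimize the number of envious agents. Their second is to maximize, subject to the first, the number of *happy* agents, who receive an approved house.

Both problems are NP-hard, and trying all allocations takes time $2^{O(n\log m)}$. The general exact algorithm of [8, Theorem 8] takes time $2^{n+2|E|}(n+m)^{O(1)}$. Another takes time $2^{m+O(f(n)\log^2n+n)}$ on hereditary classes with balanced separators of size $f(n)$ [8, Theorem 12]. These bounds leave two questions. Is single exponential time possible on dense graphs? Is exponential time needed on sparse ones?

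The subexponential algorithms for 3-SAT announced in 2026 [4, 16, 17] do not answer the second question directly. An allocation takes $\Theta(n\log m)$ bits to write down, and even on a path the preferences can contain $\Theta(n^2)$ bits. To use those algorithms we need encodings of linear size. Constructing them is the main task of this paper.

### 1.1 Contributions

First, we remove the edges from the exponent. Theorem 5 solves both problems on every graph in time $2^p(n+m)^{O(1)}$ and polynomial space, where $p$ is the number of agents that prefer at least two houses. Since $p\le n\le m$, this improves both bounds above. The case $p=0$ recovers the polynomial-time algorithm of [8, Theorem 1].

Next, we make the constant in the exponent arbitrarily small. Our main result, Theorem 8, gives time
$$O(2^{\delta(n+W)})+(n+m)^{O(1)},\qquad W=\sum_{a\in\mathcal A}\min\{\deg(a),|P_a|\},$$
for every fixed $\delta>0$. It relies on the constraint satisfaction algorithm of [17], stated as Fact 4. The bound is subexponential in $n$ whenever the graph or the preference relation has $O(n)$ edges.

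Theorem 7 relies only on subexponential 3-SAT. It covers bounded maximum degree, boundedly many admirers per house, complete and complete bipartite graphs, and identical preferences. Together, Theorems 7 and 8 cover all four restricted settings proved NP-hard in [8]. Both also solve the problem with separate envy and happiness thresholds, which [8] proposes for future work.

Finally, we examine further improvements. Polynomial time is impossible even on trees unless P = NP (Theorem 11). Any proof of the bound in Theorem 8 refutes the Exponential Time Hypothesis (ETH), so an ingredient of that strength is unavoidable. Lowering the base 2 on all graphs would give faster algorithms for constraint systems much wider than those for which Fact 4 is useful (Corollary 14).

The $(2m)^k(n+m)^{O(1)}$ algorithm of [8] for a vertex cover of size $k$ is incomparable with ours. It remains faster when $k$ is small.

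### 1.2 Related Work

On the complete graph, Gan, Suksompong and Voudouris [9] decide in polynomial time whether envy can be avoided. Kamiyama, Manurangsi and Suksompong [13] prove that minimizing the number of envious agents is NP-hard. Madathil, Misra and Sethia [15] reduce the number of houses to at most $2(n-1)$. Our Lemma 2 adapts their kernel to arbitrary graphs and to the happiness objective.

Beynier et al. [2] introduced local envy in house allocation, with ranked preferences. Hosseini et al. [10] minimize total envy under identical valuations. Inamdar, Jain and Pandey [12] treat total envy under non-identical valuations with $m=n$. Up to polynomial factors, they obtain time $4^{n+o(n)}$ on planar graphs, and $2^n$ on trees with polynomially bounded integer valuations. Their objective differs from ours, but for binary valuations the two zero-envy questions coincide.

Subexponential algorithms for 3-SAT were announced in [4, 16], and [17] gives a counting algorithm for general constraints. These works are preprints. Kundu et al. [14] transfer faster SAT algorithms to other problems. Chen, Mao and Zhang [3] refute the Set Cover Conjecture through what they call decision sparsification. Our Lemma 6 also sparsifies while preserving only the answer, and we claim no priority for that principle. Its proof uses fingerprints in the style of the container method [1, 18].

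Theorem 5 follows the guess-and-match plan of [8] with a smaller guess. The degree gap in Lemma 9 is in the spirit of Cygan and Pilipczuk [7]. Theorem 13 borrows the encoding of assignments by sets of equal size from [5], and the guessing of multiplicities from [6].

## 2 Preliminaries

An instance consists of a graph $(\mathcal A,E)$ on $n$ agents, a set $\mathcal H$ of $m\ge n$ houses, and possibly empty sets $P_a\subseteq\mathcal H$ for $a\in\mathcal A$. We write $N(a)$ and $N[a]$ for open and closed neighbourhoods. An *allocation* is an injection $\phi:\mathcal A\to\mathcal H$, which we also view as a set of pairs.

A pair $(a,h)$ is *good* if $h\in P_a$. Agent $a$ is *happy* if $\phi(a)\in P_a$. It is *envious* if it is not happy and $\phi(a')\in P_a$ for some $a'\in N(a)$. Let $\mathrm{hap}(\phi)$ and $\mathrm{envy}(\phi)$ count these agents. We consider three problems.

> **Optimal House Allocation of Agent Network.** Find an allocation minimizing $\mathrm{envy}(\phi)$.
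>
> **Optimally Happy House Allocation of Agent Network.** Among the allocations minimizing $\mathrm{envy}(\phi)$, find one maximizing $\mathrm{hap}(\phi)$.
>
> **Threshold House Allocation.** Given also $k$ and $b$, decide whether some allocation has $\mathrm{envy}(\phi)\le k$ and $\mathrm{hap}(\phi)\ge b$.

For an agent $u$, put $R_u=N[u]\times P_u$. Call $u$ *shielded* if $\phi\cap R_u=\emptyset$, and let $\mathrm{sh}(\phi)$ count the shielded agents. The definitions give the following.

**Observation 1.** *Every agent is exactly one of happy, shielded and envious. Hence $\mathrm{envy}(\phi)=n-\mathrm{hap}(\phi)-\mathrm{sh}(\phi)$.*

An allocation *meets the target* $(\beta,\sigma)\in\{0,\dots,n\}^2$ if $\mathrm{hap}(\phi)\ge\beta$ and $\mathrm{sh}(\phi)\ge\sigma$. All three problems reduce to finding, for each target, an allocation that meets it if one exists. For the first two, take a feasible target that maximizes $\beta+\sigma$ and then $\beta$. For the third, look for a feasible target with $\beta\ge b$ and $\beta+\sigma\ge n-k$.

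**Lemma 2.** *In polynomial time one can find $\mathcal H'\subseteq\mathcal H$ with $|\mathcal H'|\le2n$ such that every allocation $\phi$ has a counterpart $\phi'$ into $\mathcal H'$ with $\mathrm{envy}(\phi')\le\mathrm{envy}(\phi)$ and $\mathrm{hap}(\phi')\ge\mathrm{hap}(\phi)$.*

*Proof.* Assume $m>2n$, and let $M$ be a maximum matching of good pairs. By Kőnig's theorem, the good pairs have a vertex cover $\mathcal A_0\cup\mathcal H_0$ consisting of exactly one end of each edge of $M$. Let $\mathcal H'$ be any $2n$ houses that include those matched by $M$. At least $n$ houses of $\mathcal H'$ are unmatched.

Define $\phi'$ as follows. Agents in $\mathcal A_0$ receive their partners in $M$, which lie outside $\mathcal H_0$. Any other agent $a$ keeps $\phi(a)$ if $\phi(a)\in\mathcal H_0$. The remaining agents receive distinct unmatched houses of $\mathcal H'$.

All agents in $\mathcal A_0$ are now happy. An agent $a\notin\mathcal A_0$ has $P_a\subseteq\mathcal H_0$, so it stays happy if it was happy. Every house of $\mathcal H_0$ used by $\phi'$ has the same holder under $\phi$. Thus, if $a$ is envious under $\phi'$, it was envious under $\phi$. ∎

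Logarithms are to base 2. We use $\sum_{i\le\alpha S}\binom Si\le2^{h_2(\alpha)S}$ for $\alpha\le1/2$, where $h_2$ is the binary entropy. By *subexponential* we mean that for every fixed $\delta>0$ there is an algorithm with running time $O(2^{\delta n})+(n+m)^{O(1)}$. Hidden constants may depend on $\delta$.

A *CSP* consists of Boolean variables and constraints given by truth tables. Its *total width* is the sum of the arities of its constraints. The following results are used only in Sections 4.2 and 4.3, respectively.

**Fact 3** ([4, 16], [17, Corollary 2]). *For every $\varepsilon>0$, 3-SAT on $N$ variables can be decided in time $O(2^{\varepsilon N})$.*

**Fact 4** ([17, Theorem 1], Boolean decision case). *For every $\varepsilon>0$ there is $C_\varepsilon\ge2$ such that satisfiability of a CSP of total width $L$ and largest arity $B$ can be decided in time $C_\varepsilon^B\,2^{\varepsilon L}L^{O(1)}$.*

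The theorem in [17] computes the partition function of a ring-valued CSP with $C_\varepsilon^B2^{\varepsilon L}$ operations. For tables with entries 0 and 1, the partition function counts the satisfying assignments.

A *counting condition* says that at least, or exactly, a given number of $q$ variables are true. A balanced tree of adders checks it with $O(q+1)$ gates of fan-in two. It can therefore be expressed with $O(q+1)$ auxiliary variables and $O(q+1)$ clauses of size at most three. We always encode counting conditions in this way.

## 3 A Single Exponential Algorithm for All Agent Graphs

The algorithm of [8] guesses who envies whom. It is enough to guess who is shielded.

**Theorem 5.** *Let $p$ be the number of agents with $|P_a|\ge2$. On every agent graph, both optimization problems can be solved in time $2^p(n+m)^{O(1)}$, and Threshold House Allocation in time $2^n(n+m)^{O(1)}$. Both algorithms use polynomial space.*

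*Proof.* Let $\mathcal A_2=\{a:|P_a|\ge2\}$. For $U\subseteq\mathcal A_2$, call an allocation *$U$-safe* if it avoids $\bigcup_{u\in U}R_u$. Define
$$c_U(a,h)=\mathbf 1[a\in\mathcal A_2\setminus U\text{ and }h\notin P_a]+|\{u\in N(a):P_u=\{h\}\}|.$$

An agent with $P_u=\emptyset$ is never envious. An agent with $P_u=\{h\}$ is envious exactly when a neighbour holds $h$, and $h$ has at most one holder. Summed over an allocation, the second term therefore counts the envious agents outside $\mathcal A_2$.

The first term sums to the number of unhappy agents in $\mathcal A_2\setminus U$. In a $U$-safe allocation these include all envious agents of $\mathcal A_2$. Hence every $U$-safe $\phi$ satisfies
$$\sum_ac_U(a,\phi(a))\ge\mathrm{envy}(\phi).$$
By Observation 1, equality holds when $U$ is the set of shielded agents in $\mathcal A_2$.

Give $(a,h)$ the weight $w_U(a,h)=(n+1)c_U(a,h)-\mathbf 1[h\in P_a]$. The least weight over all $U$ and all $U$-safe allocations then equals
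$$\min_\phi\big((n+1)\,\mathrm{envy}(\phi)-\mathrm{hap}(\phi)\big),$$
and an allocation of least weight attains this minimum. Since $0\le\mathrm{hap}\le n$, that allocation solves both optimization problems. Each $U$ requires one minimum-weight bipartite matching.

For the threshold problem, compute for every $U\subseteq\mathcal A$ an allocation of maximum happiness avoiding $\bigcup_{u\in U}R_u$, if there is one. When $U$ is the set of agents shielded by $\phi$, the result meets every target that $\phi$ meets. ∎

> **Algorithm 1** (minimum envy, then maximum happiness)
> 1. For each $U\subseteq\mathcal A_2$, form the bipartite graph $(\mathcal A\times\mathcal H)\setminus\bigcup_{u\in U}R_u$.
> 2. In each graph, find a matching of least $w_U$-weight that saturates $\mathcal A$, if one exists.
> 3. Return the lightest matching found.

## 4 Subexponential Algorithms

Throughout this section we first apply Lemma 2, so that $m\le2n$. This preserves the hypotheses of our theorems and does not increase $W$. We also add $m-n$ placeholder nodes on the agent side. Their pairs are not good and belong to no $R_u$. Allocations are then the restrictions to $\mathcal A$ of the perfect matchings of a complete bipartite graph with at most $4n$ nodes.

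### 4.1 Sparsifying Matchings

Consider a bipartite graph with edge set $K$, in which some edges are marked good and each edge $e$ has a set of *labels* $\lambda(e)\subseteq X$. The *signature* of a matching $M$ consists of:

- the set of nodes it covers;
- the set $\bigcup_{e\in M}\lambda(e)$;
- its number of good edges.

There may be superexponentially many matchings, but there are only exponentially many signatures. This lets us restrict the search to linearly many edges at a time.

**Lemma 6.** *For every integer $\Delta\ge1$ and every $\eta>0$ there is a constant $\rho=\rho(\Delta,\eta)\ge1$ with the following property. Suppose that there are at most $S$ nodes, that $|X|\le S$, and that $|\lambda(e)|\le\Delta$ for all $e$. In time $2^{\eta S}S^{O(1)}$ one can list subsets of $K$, called containers, such that:*

1. *every container has at most $\rho S$ edges;*
2. *for every matching in $K$, some container includes a matching with the same signature.*

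*Proof.* Choose $\gamma>0$ so that $\alpha=2(\Delta+2)\gamma$ satisfies $\alpha\le1/2$ and $h_2(\alpha)\le\eta/4$. Put $\rho=2^{\lceil4/\gamma\rceil}$. If $S<1/\gamma$, output $K$ itself. Otherwise put $t=\lceil\gamma S\rceil\le2\gamma S$.

**Canonical matchings.** Give the $i$th edge weight $2^i$, so that distinct matchings have distinct weights. Call a matching *canonical* if it is the lightest one with its signature.

Every subset $J$ of a canonical matching $M$ is canonical. Indeed, suppose $J'$ is lighter than $J$ and has the same signature. Since $J'$ covers the same nodes as $J$, the set $(M\setminus J)\cup J'$ is a matching. It has the signature of $M$ and is lighter, a contradiction.

Let $\mathcal D$ be the family of canonical matchings with at most $t$ edges. Each covers at most $2t\le\alpha S$ nodes and has at most $\Delta t\le\alpha S$ labels. Counting these signatures gives $|\mathcal D|\le2^{\eta S/2}(S+1)$. Counting all signatures gives
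$$|\mathcal D|\le4^S(S+1)<16^S\le\rho^t.\tag{1}$$

We compute $\mathcal D$ by increasing size. Extend each canonical matching of size $i$ by one edge in all possible ways, and keep the lightest resulting matching for each signature. Every canonical matching of size $i+1$ is generated, so exactly these are kept.

**Containers.** For $J\subseteq K$, let $f(J)$ be the number of members of $\mathcal D$ that contain $J$. For each $J\in\mathcal D$, output
$$F_J=\{e\in K:f(J\cup\{e\})\ge f(J)/\rho\}.$$
This takes time $|\mathcal D|^2S^{O(1)}$. We have $f(J)\ge1$ and
$$\sum_{e\in K}f(J\cup\{e\})=\sum_{J'\in\mathcal D,\ J'\supseteq J}|J'|\le t\,f(J).$$
Hence $|F_J|\le\rho t\le\rho S$.

It remains to place each canonical matching $M$, of any size, in a container. Choose an inclusion-maximal $J\subseteq M$ such that
$$J\in\mathcal D\quad\text{and}\quad f(J)\le|\mathcal D|\,\rho^{-|J|}.$$
The empty set qualifies, so $J$ exists. Since $f(J)\ge1$, inequality (1) gives $|J|<t$. For any $e\in M\setminus J$, the matching $J\cup\{e\}$ is thus canonical and has at most $t$ edges. By maximality,
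$$f(J\cup\{e\})>|\mathcal D|\,\rho^{-|J|-1}\ge f(J)/\rho.$$
So $e\in F_J$. Clearly $J\subseteq F_J$ as well, and therefore $M\subseteq F_J$. ∎

### 4.2 3-SAT Based Algorithm

Agents $u$ and $v$ are *twins* if $N(u)\setminus\{v\}=N(v)\setminus\{u\}$. This is an equivalence relation, and each $N[u]$ is the union of $\{u\}$ and some twin classes. Complete graphs have one twin class, and complete bipartite graphs have at most two.

**Theorem 7** (using Fact 3). *Fix an integer $t\ge1$ and $\delta>0$. All three problems can be solved in time $O(2^{\delta n})+(n+m)^{O(1)}$ under any one of the following conditions:*

1. *in each closed neighbourhood, each house is preferred by at most $t$ agents;*
2. *the agent graph has at most $t$ twin classes;*
3. *there are at most $t$ distinct sets $P_a$.*

*Proof.* In each case we choose an indexed family $X$ of sets of pairs.

1. Take the sets $R_u$ for $u\in\mathcal A$.
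2. Take $\{u\}\times P_u$ for each agent $u$, and $Q\times\{h\}$ for each twin class $Q$ and house $h$.
3. Take $\{a\}\times P$ for each agent $a$ and each distinct preferred set $P$.

In all cases $|X|\le(2t+1)n$, every pair lies in at most $\max\{t,2\}$ members, and every $R_u$ is a union of members. Label each pair by the members containing it. Perfect matchings with the same signature then meet the same sets $R_u$. They shield the same agents and have the same happiness.

Apply Lemma 6 with $S=(2t+4)n$ and $\eta=\delta/(6t+12)$. A target $(\beta,\sigma)$ is feasible exactly when a perfect matching inside some container meets it. For each target and container $F$, take variables $y_e$ for $e\in F$ and $x_u$ for $u\in\mathcal A$, and require:

- each node lies on exactly one edge $e$ with $y_e=1$;
- $\neg x_u\vee\neg y_e$ whenever $e\in F\cap R_u$;
- $\sum_{e\text{ good}}y_e\ge\beta$ and $\sum_ux_u\ge\sigma$.

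These conditions are satisfiable exactly when $F$ includes such a matching. They form a 3-CNF formula with at most $cn$ variables, where $c$ depends only on $t$ and $\delta$. Apply Fact 3 with $\varepsilon=\delta/(3c)$, and recover a satisfying assignment by fixing variables one at a time. After preprocessing, the total time is $2^{2\delta n/3}n^{O(1)}$. ∎

Condition 1 holds in particular when the maximum degree is below $t$, or when each house is preferred by at most $t$ agents.

### 4.3 Sparse Graphs and Sparse Preferences

In a sparse graph, a single agent can still have many neighbours that prefer the same house. A pair may then carry too many labels for Lemma 6. We handle these pairs with a constant number of wide constraints.

**Theorem 8** (using Fact 4). *Let $W=\sum_a\min\{\deg(a),|P_a|\}$. For every fixed $\delta>0$, all three problems can be solved in time $O(2^{\delta(n+W)})+(n+m)^{O(1)}$. In particular, for every fixed $\delta>0$ they can be solved in time $O(2^{\delta(n+|E|)})+(n+m)^{O(1)}$.*

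We prove this through a more general problem.

> **Annotated Matching**
>
> **Input:** A bipartite graph with edge set $K$, some of whose edges are good; integers $\beta,\sigma$; a set $X$; and, for each $u\in X$, a set $R_u\subseteq K$ and a set $T_u$ of nodes containing an end of every edge of $R_u$.
>
> **Question:** Are there a set $U\subseteq X$ with $|U|\ge\sigma$ and a perfect matching $M\subseteq K\setminus\bigcup_{u\in U}R_u$ with at least $\beta$ good edges?

**Lemma 9** (using Fact 4). *Let $S$ be an upper bound on the number of nodes, on $|X|$, and on $\sum_u|T_u|$. For every fixed $\delta>0$, Annotated Matching can be solved in time $O(2^{\delta S})$.*

*Proof.* For a node $v$, let $X_v=\{u\in X:v\in T_u\}$, and call $|X_v|$ the *load* of $v$. The loads sum to at most $S$. Label an edge $e=vv'$ by $\lambda(e)=\{u\in X:e\in R_u\}$. Then
$$\lambda(e)\subseteq X_v\cup X_{v'}.\tag{2}$$
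When we delete nodes, edges or elements of $X$, we restrict all these sets accordingly and keep $S$ fixed. Deletions preserve (2) and never increase a load. To *guess* means to try all possibilities.

**Constants.** Put $\eta=\delta/6$, $r=\lceil1/\eta\rceil$ and $\Delta_1=4$. Let $\kappa$ be the absolute constant identified in the running time analysis below. For $j=1,\dots,r$, define in this order:

- $\rho_j=\rho(2\Delta_j,\eta)$, from Lemma 6;
- $\varepsilon_j=\eta/(\kappa\Delta_j\rho_j)$;
- a positive integer $g_j$ with $C_{\varepsilon_j}^{4/g_j}\le2^\eta$;
- an integer $\Delta_{j+1}>\Delta_j$ so large that $\alpha_j=2/\Delta_{j+1}$ satisfies
$$h_2(\alpha_j)+\alpha_j\log(g_j+1)\le\eta.\tag{3}$$

All of these depend only on $\delta$.

**Step 1: create a gap in the loads.** The $r$ intervals $(\Delta_j,\Delta_{j+1}]$ are disjoint. Choose $j$ such that the nodes with load in the $j$th interval have total load at most $\eta S$, and write $g=g_j$. Call a node *heavy* if its initial load exceeds $\Delta_{j+1}$. There are at most $S/\Delta_{j+1}$ heavy nodes.

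Let $X_0$ be the union of the sets $X_v$ over the nodes in the chosen interval. Guess $U_0=U\cap X_0$, in at most $2^{\eta S}$ ways. Delete the edges in $\bigcup_{u\in U_0}R_u$, delete $X_0$ from $X$, and decrease $\sigma$ by $|U_0|$. Every node that is not heavy now has load at most $\Delta_j$.

**Step 2: remove very large loads.** At most $g$ nodes have load above $S/g$. Guess the edges of $M$ that cover them, in at most $S^g$ ways, and discard guesses that are not matchings. For each guessed edge $e$, delete $\lambda(e)$ from $X$, delete both ends of $e$, and decrease $\beta$ by one if $e$ is good. All loads are now at most $S/g$.

The input is a yes-instance exactly when some instance produced by Steps 1 and 2 is. From now on, $(U,M)$ refers to a solution of the reduced instance.

**Step 3: divide the heavy part into cells.** Scan the nodes and gather them into blocks, closing a block once its load reaches $S/g$. This gives at most $g+1$ blocks, each of load at most $2S/g$.

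Guess the set $Z$ of nodes covered by the edges of $M$ that have a heavy end. We try only sets that contain all remaining heavy nodes and have size at most $\alpha_jS$. For each $z\in Z$, also guess the block of its partner. By (3), there are at most $2^{\eta S}$ choices in total.

Associate with $z\in Z$ the unordered pair formed by its own block and the guessed block. The nodes with the same pair form a *cell*. There are at most $(g+1)^2$ cells, and they partition $Z$. Each lies within two blocks, so its load is at most $4S/g$. Under the correct guess, $M$ matches each cell within itself.

Guess the number $\beta_Q$ of good edges of $M$ in each cell $Q$. There are polynomially many choices, since $g$ is a constant.

**Step 4: sparsify the rest.** No node outside $Z$ is heavy. By (2), each edge with both ends outside $Z$ has at most $2\Delta_j$ labels. Apply Lemma 6 to these edges and guess a container $F$. Thus $|F|\le\rho_jS$.

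**Step 5: solve a CSP.** Take variables $x_u$ for $u\in X$ and $y_e$ for $e\in F$, and impose the following conditions.

- **(a)** Each cell $Q$ has a perfect matching in $K$ with at least $\beta_Q$ good edges that uses only edges $e$ with $x_u=0$ for all $u\in\lambda(e)$.
- **(b)** $\neg x_u\vee\neg y_e$ for all $e\in F$ and $u\in\lambda(e)$.
- **(c)** Each node outside $Z$ lies on exactly one edge $e$ with $y_e=1$.
- **(d)** $\sum_ux_u\ge\sigma$ and $\sum_{e\text{ good}}y_e\ge\beta-\sum_Q\beta_Q$.

By (2), condition (a) for a cell $Q$ depends only on the variables indexed by $\bigcup_{v\in Q}X_v$. We write it as a single constraint of arity at most $4S/g$. Each entry of its truth table is computed by weighted bipartite matching. Conditions (c) and (d) are counting conditions. We accept if the CSP is satisfiable for some sequence of guesses.

**Correctness.** Given a satisfying assignment, let $U=\{u:x_u=1\}$. Combine the matchings from (a) with the edges that have $y_e=1$. By (c), the result is a perfect matching. By (a) and (b), none of its labels lies in $U$. By (a) and (d), both thresholds are met.

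Conversely, let $(U,M)$ be a solution, and make the corresponding guesses in Step 3. Let $M_0$ be the part of $M$ outside $Z$. Some container $F$ includes a matching $M_0'$ with the signature of $M_0$. So $M_0'$ covers exactly the nodes outside $Z$, has no label in $U$, and has as many good edges as $M_0$. The indicator vectors of $U$ and $M_0'$ therefore satisfy (b)–(d). The restrictions of $M$ to the cells witness (a).

**Running time.** The cells are disjoint, so the constraints in (a) have total width at most $S$. Those in (b) have total width at most $4\Delta_j\rho_jS$. Those in (c) and (d) have total width at most an absolute constant times $|F|+S$. Thus
$$L\le\kappa\Delta_j\rho_jS\quad\text{and}\quad B\le3+4S/g$$
for an absolute constant $\kappa$. The bound on $L$ involves neither $g_j$ nor $\Delta_{j+1}$, so the definition of the constants is not circular.

By Fact 4 with $\varepsilon_j$, each CSP is built and solved in time $2^{2\eta S}S^{O(1)}$. Steps 1, 3 and 4 each contribute a factor of at most $2^{\eta S}S^{O(1)}$, and Step 2 contributes a polynomial factor. The total is $2^{5\eta S}S^{O(1)}=O(2^{\delta S})$. ∎

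*Proof of Theorem 8.* Let $K$ consist of all pairs, including those of the placeholders. Put $X=\mathcal A$ and $R_u=N[u]\times P_u$, and let $T_u$ be the smaller of $N[u]$ and $P_u$. Then $\sum_u|T_u|\le n+W$, so we may take $S=4n+W$. Lemma 9, applied with $\delta/5$, decides whether a target is feasible.

To find an allocation, consider the edges of $K$ in turn and delete each one whose removal leaves a yes-instance. The surviving edges form the required matching. Over all targets this takes $n^{O(1)}$ calls, which proves the first bound. The second follows from $W\le2|E|$ after halving $\delta$. ∎

**Corollary 10** (using Fact 4). *All three problems have subexponential algorithms on every graph class with $|E|=O(n)$. This includes planar graphs, graphs of bounded genus or treewidth, and every proper minor-closed class. They also have subexponential algorithms on arbitrary graphs when $\sum_a|P_a|=O(n)$.*

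## 5 Limits on Further Improvement

The reductions in this section use neither Fact 3 nor Fact 4. They ask only whether there is a *zero-envy* allocation, one with no envious agent. They all have $m=n$, so every house is allocated.

**Theorem 11.** *Deciding whether a zero-envy allocation exists is NP-complete, even when the agent graph is a tree and $m=n$.*

*Proof.* Membership in NP is clear. Given a 3-CNF formula on variables $v_1,\dots,v_N$, construct the following instance.

- The root has children $c_1,\dots,c_{2N}$. For $i\le N$, agent $c_i$ has one child for each occurrence of $v_i$.
- To each non-root agent $a$ created so far, attach a path $a,s_a,s_a'$ using two new agents.
- The houses are a special house $z$, $N$ *true* houses, $N$ *false* houses, $|C|-1$ *tokens* for each clause $C$, and enough *fillers* to make $m=n$.
- The root prefers all tokens and fillers. The agents $c_i$ prefer nothing. The agents $s_a$ and $s_a'$ prefer only $z$.
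- An occurrence agent prefers the tokens of its clause and all houses of the truth value that falsifies its literal.

**Forward direction.** Take a satisfying assignment. Give $z$ to the root. Distribute the $2N$ truth houses among its children so that, for $i\le N$, agent $c_i$ holds the value of $v_i$. In each clause select one true literal, and give the tokens to the other occurrence agents. Everyone else receives a filler. No unhappy agent has a neighbour holding a house it prefers.

**Reverse direction.** If a non-root agent holds $z$, then some $s_a$ or $s_a'$ is envious. So the root holds $z$ and is unhappy. Its children must therefore hold all $2N$ truth houses. Read the value of $v_i$ from the house of $c_i$.

The agent of a false literal sees a preferred house at its parent. It must be happy, and so it holds a token of its clause. Clause $C$ has only $|C|-1$ tokens, so it contains a true literal. ∎

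The next reduction needs a cheap way to restrict the houses that an agent may receive.

**Lemma 12.** *Consider an instance with $m=n$ in which each agent has a list of permitted houses, and there are $t$ distinct lists. By adding $t+4$ agents, $t+4$ houses and $O(n)$ edges, one obtains an instance without lists that has a zero-envy allocation exactly when the original has one respecting the lists.*

*Proof.* Let the lists be $L_1,\dots,L_t$, and put $L_0=\emptyset$. Add a house $z$ and $t+3$ *blank* houses, none of them preferred by an original agent. Add the following agents.

- Guards $g_0,\dots,g_t$. Guard $g_i$ prefers $\mathcal H\setminus L_i$. For $i\ge1$, it is adjacent to the agents with list $L_i$.
- A master, adjacent to all guards, who prefers all original houses.
- Two sentinels, who prefer only $z$ and are adjacent to each other and to every other agent except the master.

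A zero-envy allocation respecting the lists extends to the new instance: give $z$ to the master and blanks to the other new agents.

Conversely, in a zero-envy allocation the sentinels force the master to hold $z$. The master is unhappy, so all guards hold blanks and are unhappy too. Guard $g_0$ then forces both sentinels to hold blanks. Hence the original agents hold the original houses, and each $g_i$ enforces the list $L_i$. ∎

**Theorem 13.** *For every $\eta\in(0,1]$ there is $\gamma>0$ with the following property for sufficiently large $N$. Given a CSP with $N$ variables, arity at most $\gamma\log N$ and total width $L\le\gamma N\log N$, one can construct in time $2^{o(N)}$ a list of house allocation instances, each with $m=n\le(1+\eta)N$ and $O(N+L)$ edges. The CSP is satisfiable exactly when one of them has a zero-envy allocation.*

*Proof.* Choose an integer $b$ and an even $\ell\le(1+\eta/3)b$ with $\binom\ell{\ell/2}\ge2^b$. This is possible because $\binom\ell{\ell/2}\ge2^\ell/(\ell+1)$. Put $\gamma=\eta/(12b)$ and $w=(\log N)/(2b)$.

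Guess and substitute the values of the $O(N/\log N)$ variables that occur in more than $\log^2N$ constraints. Every arity is at most $w/2$. We can therefore gather the constraints into *bundles* of total arity at most $w$, all but one of which have total arity at least $w/2$. There are at most $2L/w+1\le\eta N/3+1$ bundles.

Divide the variables that still occur into $q\le\lceil N/b\rceil$ nonempty groups of size at most $b$. A bundle *touches* a group if it involves one of its variables. Each bundle touches at most $w$ groups, and each group is touched by at least one and at most $b\log^2N$ bundles. Greedily colour the bundles with $\chi=O(\log^3N)$ colours so that bundles of one colour touch no common group.

For each bundle $c$, list its satisfying assignments to all variables in the groups it touches. There are at most $2^{bw}=\sqrt N$ of them. If there are none, discard the current guess. Otherwise repeat entries to obtain a list $\alpha_{c,1},\dots,\alpha_{c,T}$ with $T=\lceil\sqrt N\rceil$.

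For each colour $i$, guess nonnegative integers $\mu_{i,1},\dots,\mu_{i,T}$ that sum to the number of bundles of that colour. There are at most $(N+1)^{\chi T}=2^{o(N)}$ choices. For each, construct the following instance with lists.

- Each group has $\ell$ *code agents*. Its assignments are represented by distinct $\ell/2$-subsets of these agents, called *codewords*.
- Each bundle has a *checker*, adjacent to all code agents of the groups it touches. Checkers prefer nothing.
- There are $q\ell/2$ tokens, $q\ell/2$ fillers, and $\mu_{i,\tau}$ houses of each type $(i,\tau)$.
- The list of a code agent consists of the tokens and fillers. The list of a checker of colour $i$ consists of the houses of types $(i,1),\dots,(i,T)$.
- A code agent prefers all tokens. It also prefers the houses of type $(i,\tau)$ if a bundle $c$ of colour $i$ touches its group and the agent belongs to the codeword that $\alpha_{c,\tau}$ specifies for this group. There is at most one such bundle.

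Remove the at most $\chi+1$ lists using Lemma 12. The result has $m=n\le(1+2\eta/3)N+O(\log^3N)$ and at most $\ell L+O(N)$ edges. It remains to verify the construction with lists.

**Forward direction.** Take a satisfying assignment and the initial guess that agrees with it. For each bundle $c$, choose $\tau$ so that $\alpha_{c,\tau}$ agrees with the assignment, and let $\mu$ record these choices. Give each checker a house of its colour and chosen index. In each group, give tokens to the codeword of the assignment and fillers to the other agents. A code agent holding a filler prefers none of its neighbours' houses, so there is no envy.

**Reverse direction.** Take a zero-envy allocation respecting the lists. The house of each checker specifies a satisfying assignment of its bundle, and hence a codeword in each group it touches. Every member of such a codeword prefers the checker's house, so it must hold a token.

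Each group thus holds at least $\ell/2$ tokens. There are only $q\ell/2$ tokens, so each group holds exactly $\ell/2$. All codewords specified for a group therefore coincide. The local assignments are consistent and together satisfy the CSP. ∎

**Corollary 14.** *Consider the zero-envy question with $m=n$.*

1. *If it can be decided in time $O(2^{\delta(n+|E|)})$ for every $\delta>0$, then ETH is false.*
2. *If it can be decided on all graphs in time $O(c^n)$ for some $c<2$, then there are $\gamma>0$ and $c'<2$ such that CSPs with $N$ variables, arity at most $\gamma\log N$ and total width at most $\gamma N\log N$ can be decided in time $O(c'^N)$.*

*Proof.* For the first claim, the sparsification lemma [11] reduces 3-SAT, for any $\varepsilon>0$ and in time $2^{\varepsilon N}N^{O(1)}$, to at most $2^{\varepsilon N}$ formulas on the same variables with $O_\varepsilon(N)$ clauses. Theorem 13 turns each into $2^{o(N)}$ instances with $n+|E|=O_\varepsilon(N)$. Now take $\delta$ sufficiently small. For the second claim, apply Theorem 13 with $\eta$ such that $c^{1+\eta}<2$. ∎

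The second claim is a reduction and not an unconditional lower bound. Fact 4 with a fixed $\varepsilon$ gives no saving over exhaustive search at total width $\Theta(N\log N)$, and we know of no algorithm with base below 2 in that range.

## 6 Conclusion

Minimizing envy and then maximizing happiness takes time $2^n(n+m)^{O(1)}$ on every agent graph. With the recent algorithms for constraint satisfaction and 3-SAT, subexponential time suffices for sparse graphs, for sparse preferences, and for the complete graph. The constants in the subexponential algorithms are very large, whereas Algorithm 1 needs only a matching routine.

The main open question is whether the base 2 can be lowered when the graph and the preferences are both unrestricted. By Theorem 13, this would have consequences for constraint satisfaction even if it were achieved only for graphs with $O(n\log n)$ edges.
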